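# Riemannian Projection-free Oracles Are Intractable: Geodesic Convex Hulls Are EXPTIME-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-free methods reach their feasible set through an oracle that is assumed to be cheap. In Euclidean space the basic example is the convex hull of a list of points, where linear optimization is one pass through the list. Projection-free online learning has been extended to Riemannian manifolds, but the cost of the corresponding oracles has remained open. We determine it for geodesic convex hulls of positive definite matrices. Membership and linear optimization to accuracy $\epsilon$ are EXPTIME-complete when $1/\epsilon$ is written in binary, so they unconditionally have no deterministic polynomial-time algorithm. They are PSPACE-complete when $1/\epsilon$ is written in unary, and solvable in polynomial time for fixed $\epsilon$. Hardness holds in an arbitrarily small ball of a product of hyperbolic planes and a line. Consequently, unless PSPACE = BPP, no polynomial-time learner has regret $O(T^{1-c})$ over such hulls, even for one fixed, smooth, strongly geodesically convex loss.

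## 1 Introduction

In online convex optimization, a learner picks points $X_t$ from a feasible set $\mathcal K$, incurs losses $f_t$, and is judged by
$$\mathrm{Regret}_T=\sum_{t=1}^T f_t(X_t)-\min_{X\in\mathcal K}\sum_{t=1}^T f_t(X).$$
Projection-free algorithms keep $X_t$ feasible by calling a subroutine that is meant to cost less than a projection. For geodesically convex (gsc-convex) sets in a Hadamard manifold, Hu, Wang and Abernethy (2023) use two subroutines:
$$\text{(Linear optimization oracle)}\qquad \operatorname*{argmin}_{X\in\mathcal K}\ \langle G,\mathrm{Exp}^{-1}_{X_0}X\rangle,\quad X_0\in\mathcal K,$$
$$\text{(Separation oracle)}\qquad G:\ \langle G,-\mathrm{Exp}^{-1}_YX\rangle>0\quad\forall X\in\mathcal K.$$
With $O(T)$ calls, they obtain regret $O(T^{3/4})$ from the first and $O(\sqrt T)$ from the second. They leave open whether the linear optimization oracle can be implemented efficiently, and they raise the membership oracle as an alternative.

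The natural first case is the hull of an explicit list $X_1,\dots,X_m$. In Euclidean space every standard oracle for this set runs in polynomial time. We study it on the manifold of positive definite matrices, the most common domain in applications of geodesic convexity.

**Table 1.** Complexity over the convex hull of an explicit list of points.

| Task | Regime | Euclidean space | Positive definite matrices |
|---|---|---|---|
| Membership, linear optimization | $1/\epsilon$ in binary | P | EXPTIME-complete, Thm. 3 |
| Membership, linear optimization | $1/\epsilon$ in unary | P | PSPACE-complete, Thm. 3 |
| Membership, linear optimization | fixed $\epsilon$ | P | P, Thm. 3 |
| Online learning | regret $O(T^{1-c})$ for some $c>0$ | P | PSPACE-hard, Thm. 4 |

Table 1 lists the results.

- We prove hardness of membership and linear optimization, and deduce it for separation and projection. The hard sets come with a known interior ball and lie as close to the identity as desired.
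- We prove matching upper bounds. They rest on a dimension-free theorem: $O(\epsilon^{-3}\log(2/\epsilon))$ rounds of taking midpoints approximate the whole hull to within $\epsilon$.
- We show that efficient no-regret learning over these sets is PSPACE-hard, whichever oracle the learner uses. We also show that gsc-convex interpolation is EXPTIME-hard.

The hardness proof faces two obstacles.

First, the manifold is fixed and homogeneous, so no computation can be built into the metric. The only resource is the cubic term by which geodesics deviate from straight lines. This term acts as a running cost on martingales, with coefficients that are affine in the position. We show that such costs can simulate an exponentially long game against a fair coin.

Second, the simulation stops at exponentially many points, whereas the input list must be short. We represent each stopping point as the centroid of a face of one simplex. Further running costs make it prohibitive to approach the vertices except through these centroids.

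## 2 Related Work

### 2.1 Projection-free Optimization in Euclidean Space

**Online learning.** Hazan and Kale (2012) obtained sublinear regret from linear optimization. Garber and Kretzu (2022) and Mhammedi (2022) treated separation and membership oracles.

**Equivalence of oracles.** For well-bounded convex bodies with a known interior ball, these oracles are equivalent in polynomial time (Grötschel et al., 1988). In particular, lists of vertices and lists of inequalities both give tractable sets.

### 2.2 Optimization and Convex Hulls on Manifolds

**Algorithms and lower bounds.** Weber and Sra (2023) introduced Riemannian Frank–Wolfe and studied its oracle on special sets. Hu et al. (2023) observed that separation is easy for sets given by explicit gsc-convex inequalities. Hu and Simchi-Levi (2026) gave a polynomial ellipsoid method on locally symmetric manifolds. The lower bounds of Criscitiello and Boumal (2023) count queries, and their curvature penalty grows with the radius of the domain. Ours concern running time and persist at small radius.

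**Convex hulls.** Lytchak and Petrunin (2022) showed that hulls of three points in generic manifolds need not be closed. For positive definite matrices, Fletcher et al. (2011) noted that no finite representation of the hull was known, and approximated a larger horoball hull in fixed dimension. Lubiw et al. (2020) computed hulls in single-vertex two-dimensional CAT(0) complexes by linear programming. Boukhateb et al. (2026) proved sparse approximation for barycentric hulls, which coincide with geodesic hulls in constant curvature. We know of no earlier hardness result for hulls in a smooth manifold.

**Borrowed tools.** The link between geodesic convexity and martingales is classical (Émery and Mokobodzki, 1991). Steering a martingale through unlikely exits is modelled on the configurations of Aumann and Hart (1986) and Tartar (1993) in separate convexity. We also use interactive proofs (Shamir, 1992; Goldwasser et al., 2015), barycentric spanners (Awerbuch and Kleinberg, 2008), and Maurey's sampling argument.

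## 3 Preliminaries and Assumptions

**The manifold.** Let $\mathcal P_n$ be the real positive definite $n\times n$ matrices with metric $\langle U,V\rangle_X=\operatorname{tr}(X^{-1}UX^{-1}V)$. It is a Hadamard manifold with curvature in $[-1/2,0]$, and $\mathrm{Exp}_I^{-1}=\log$. We use the following standard facts (Bačák, 2014).

- The distance to a closed gsc-convex set is gsc-convex, and every outside point can be separated from the set.
- The function $d(\cdot,X)^2$ is $2$-strongly gsc-convex, and $\mathrm{Exp}_X^{-1}$ is $1$-Lipschitz.
- Geodesic midpoints satisfy
$$d(X\#Y,X'\#Y')\le \tfrac12 d(X,X')+\tfrac12 d(Y,Y').\tag{1}$$

**Assumption 1.** The points $X_1,\dots,X_m,Y$ are rational matrices in the ball $\mathbb B_I(1)$, and $1/\epsilon$ is a positive integer. The set $\mathcal K$ is the smallest closed gsc-convex set containing the $X_i$. Running time is measured in the Turing model.

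**Definition 1.** We consider two promise problems.

- MEM: distinguish $Y\in\mathcal K$ from $d(Y,\mathcal K)\ge\epsilon$.
- LOO: given that $X_1=I$, a rational symmetric $G$ with $\|G\|_F\le1$, and a rational $\theta$, distinguish whether $\min_{X\in\mathcal K}\operatorname{tr}(G\log X)$ is at most $\theta$ or at least $\theta+\epsilon$.

**Definition 2.** Let $\mathcal B_k\subset\mathcal P_{2k+1}$ consist of the block-diagonal matrices with blocks
$$\exp\begin{pmatrix}\alpha_j&\beta_j\\ \beta_j&-\alpha_j\end{pmatrix}\quad(1\le j\le k)\qquad\text{and}\qquad e^\tau .$$
It is a totally geodesic product of $k$ hyperbolic planes and a line. We use the coordinates $x=(\alpha,\beta)\in\mathbb R^{2k}$ and $f=\tau-3\sum_j\alpha_j$, which are linear in $\log X$.

**Trees.** A *tree* is a finite rooted binary tree labelled by points. Each internal node has a weight $\lambda\in[0,1]$. Its label is $z(\lambda)$, where $z(t)$, $t\in[0,1]$, is the segment joining the labels of its children. Segments are straight in a Euclidean tree and geodesic in a geodesic tree. The roots of geodesic trees with leaves among the $X_i$ form the convex hull of the $X_i$, so they are dense in $\mathcal K$.

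A tree defines a random walk from the root, which moves to the child $z(1)$ with probability $\lambda$ and to $z(0)$ otherwise. In a Euclidean tree this walk is a martingale. For a continuous function $C(z)[v]$ that is even and $2$-homogeneous in $v$, put
$$\mathcal I(C)=\sum_{\text{internal nodes}}\Pr(\text{node})\cdot2\int_0^1(\min\{\lambda,t\}-\lambda t)\,C(z(t))[\dot z(t)]\,dt .$$
We use differential notation: $a\,db^2$ denotes $a(z)\,(Db(z)[v])^2$. An *affine form* is a field of quadratic forms whose coefficients are affine in $z$.

**Definition 3.** A *control instance* consists of terminal points $v_i\in\mathbb R^d$, costs $c_i\in\mathbb R$, and an affine form $C$. A Euclidean tree whose leaves are terminal points has *cost* $\mathbb E\,c_{\rm leaf}+\mathcal I(C)$.

## 4 Warm-up: the High-level Idea

Trees obey a finite version of Itô calculus.

**Lemma 1.** (Proof in Appendix A.1)

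1. For a Euclidean tree and $F\in C^2$, we have $\mathcal I(\frac12D^2F)=\mathbb EF(\mathrm{leaf})-F(\mathrm{root})$.
2. Any tree can be *cut* at a closed set $E$. That is, it can be refined, without changing the root, the law of the leaf or $\mathcal I$, so that the walk stopped at its first node in $E$ uses only segments whose interiors avoid $E$.
3. Let two trees in $\mathbb R^d$ have the same shape and weights, with leaves that differ with probability $\pi$. If the labels and the coefficients of an affine form $C$ are bounded by $B$, the two values of $\mathcal I(C)$ differ by at most $\mathrm{poly}(B,d)\sqrt\pi$.

The next lemma identifies a small geodesic hull with a control instance whose running cost is
$$\Omega=\sum_j(\alpha_j\,d\beta_j-\beta_j\,d\alpha_j)\,d\beta_j .$$

**Lemma 2.** (Proof in Appendix A.2) For $\varrho$ below an absolute constant, the following hold with constants independent of the dimension and of the tree.

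1. In normal coordinates at any point of $\mathcal P_n$, a geodesic tree with leaves within $\varrho$ of the origin satisfies $\mathrm{root}=\mathbb E\,\mathrm{leaf}+O(\varrho^3)$.
2. A geodesic tree in $\mathcal B_k$ whose leaves have $|x|\le\varrho$ satisfies
$$x(\mathrm{root})=\mathbb E\,x(\mathrm{leaf})+O(\varrho^3),\qquad f(\mathrm{root})=\mathbb Ef(\mathrm{leaf})+\mathcal I(\Omega)+O(\varrho^5).$$
Here $\mathcal I$ is computed on the Euclidean tree with the same shape and weights and with leaves $x(\mathrm{leaf})$.

It therefore suffices to build hard control instances. The basic device is a large multiple of $a\,db^2$ with $a\ge0$, which effectively forbids $b$ to move until $a$ vanishes. To bound the cost of all trees from below, we exhibit a function $\Phi$ that lies below the terminal costs and satisfies $\frac12D^2\Phi+C\succeq0$. By Lemma 1, every tree then costs at least $\Phi(\mathrm{root})$.

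## 5 Hardness of the Oracles

A *game* has states in $\{\pm1\}^D$, an initial state $x_0$, and a circuit $\mathcal C$. At each state, the circuit either declares it terminal with payoff in $\{-1,0,1\}$, or lists two *options* in $\{-1,0,1\}\times\{\pm1\}^{D-1}$. The player picks an option, and a zero first coordinate is replaced by a fair sign. Every play from every state ends within $H$ moves.

Let $V$ be the least expected payoff from a state or option. A *yes-game* has $V(x_0)\le-1/3$, and a *no-game* has $V(x_0)=0$.

**Lemma 3.** (Proof in Appendix B.1) Distinguishing yes-games from no-games is PSPACE-hard for $H$ in unary and EXPTIME-hard for $H$ in binary.

The reduction uses an integer $N$, which will be a fixed polynomial in $|\mathcal C|+\log H$. Put $\gamma=1/(10N)$. We write $\mathsf p$ for a positive quantity bounded by a fixed polynomial in $|\mathcal C|HN$, which may change from line to line. Parameters are chosen in the order they appear, and the bounds $\mathsf p$ used to choose a parameter do not depend on it. All numbers constructed below have absolute value at most $\mathsf p$.

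We first simulate the game by a martingale that ends at vertices of a cube.

**Lemma 4.** (Proof in Appendix B.2) In time polynomial in $|\mathcal C|+\log(HN)$, one can compute a nonconstant affine map $Z:\mathbb R^{N_0}\to\mathbb R^d$, a point $Z_0\in Z(\{0,1\}^{N_0})$, an affine form $C$ on $\mathbb R^d$, and a circuit for a function $\Psi:\{0,1\}^{N_0}\to\mathbb Q$. Writing $C$ also for its pullback by $Z$, they satisfy the following.

1. For a yes-game, some tree with leaves in $\{0,1\}^{N_0}$ and root in $Z^{-1}(Z_0)$ has $\mathbb E\Psi+\mathcal I(C)\le-1/4$.
2. For a no-game, there is a smooth $\mathsf p$-Lipschitz function $\Phi$ on $Z([0,N]^{N_0})$ with
$$\tfrac12D^2\Phi+C\succeq0,\qquad \Phi\circ Z\le\Psi\text{ on }\{0,1\}^{N_0},\qquad-\gamma/100\le\Phi(Z_0)\le0 .$$

Next we replace the cube by polynomially many terminal points.

**Lemma 5.** (Proof in Appendix B.3) In time polynomial in $|\mathcal C|+\log H$, one can compute a control instance, a point $z_*$ and a number $\eta=1/\mathsf p$ with these properties. For a yes-game, some tree rooted at $z_*$ costs at most $-\gamma$. For a no-game, every tree rooted within $\eta$ of $z_*$ costs at least $-\gamma/10$.

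We then put the running cost into the form supplied by the curvature.

**Lemma 6.** (Proof in Appendix B.4) In time polynomial in $|\mathcal C|+\log H$, one can compute a control instance in $\mathbb R^{2k}$ with running cost $\Omega$, a point $z_*$ and a number $B\ge1$ such that:

1. the terminal points include $0$, $z_*$ and all $z_*\pm e_l$ with cost $B$, and a second copy of $z_*$ with cost $B+1$;
2. for a yes-game, some tree rooted at $z_*$ costs at most $-\gamma$;
3. for a no-game, every tree, whatever its root, costs at least $-\gamma/4$.

**Theorem 1.** (Proof in Appendix B.5) Under polynomial-time many-one reductions, MEM and LOO are PSPACE-hard for $1/\epsilon$ in unary and EXPTIME-hard for $1/\epsilon$ in binary. The instances lie in $\mathcal B_k$, within any prescribed constant distance of $I$. With balls taken in $\mathcal B_k$, each instance comes with a point $P$ such that $\mathbb B_P(\epsilon)\subseteq\mathcal K$, and yes-instances of MEM satisfy $\mathbb B_Y(\epsilon)\subseteq\mathcal K$.

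## 6 Matching Upper Bounds and Online Learning

Let $S_0=\{X_1,\dots,X_m\}$ and $S_{j+1}=\{X\#X':X,X'\in S_j\}$.

**Theorem 2.** (Proof in Appendix C.1) Under Assumption 1, every point of $\mathcal K$ is within $\epsilon$ of $S_j$ for $j=O(\epsilon^{-3}\log(2/\epsilon))$. The constant is independent of $n$ and $m$.

**Theorem 3.** (Proof in Appendix C.2) MEM and LOO are EXPTIME-complete for $1/\epsilon$ in binary, PSPACE-complete for $1/\epsilon$ in unary, and solvable in polynomial time for each fixed $\epsilon$.

We now return to the oracles. Their $\epsilon$-approximate versions are as follows.

- Membership asserts either $d(Y,\mathcal K)\le\epsilon$ or $\mathbb B_Y(\epsilon)\not\subseteq\mathcal K$.
- Separation asserts $d(Y,\mathcal K)\le\epsilon$, or returns a unit $G$ with $\langle G,\mathrm{Exp}_Y^{-1}X\rangle\le\epsilon$ on $\mathcal K$.
- Projection returns a point within $\epsilon$ of the projection of $Y$.
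- Linear optimization returns a point within $\epsilon$ of $\mathcal K$ whose value is within $\epsilon$ of the optimum.

**Corollary 1.** (Proof in Appendix C.3) For hulls in $\mathcal B_k$, none of these oracles has a deterministic implementation in time polynomial in the input length and $\log(1/\epsilon)$. Unless P = PSPACE, none has one in time polynomial in the input length and $1/\epsilon$.

**Theorem 4.** (Proof in Appendix C.3) Fix $c>0$. Suppose that a randomized learner receives points $X_i\in\mathcal B_k$, an inner ball of their hull, and a horizon $T$, and runs in time polynomial in the input length and $T$. Suppose that it plays within $T^{-c}$ of $\mathcal K$ and has expected regret at most $\mathrm{poly}(\text{input length})\,T^{1-c}$ whenever all losses equal $\frac12d(\cdot,Y)^2$ for a given $Y$. Then PSPACE = BPP.

The regret bound in Theorem 4 may also depend polynomially on the inverse inner radius. Our last consequence concerns the interpolation problem studied by Criscitiello and Boumal (2023).

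**Corollary 2.** (Proof in Appendix C.3) It is EXPTIME-hard to decide whether prescribed values at finitely many points of $\mathcal P_n$ extend to a $1$-Lipschitz gsc-convex function.

## 7 Conclusion and Perspective

On positive definite matrices, the description of a feasible set decides whether projection-free learning can be efficient. Explicit gsc-convex inequalities give a cheap separation oracle. A list of points can make every standard oracle require exponential time, even where the metric is almost Euclidean.

These are worst-case results in growing dimension, and they leave room for efficient oracles on structured sets. In a single hyperbolic space, for example, hulls are polytopes in the Klein model. We do not know the complexity of hulls in $\mathbb H^n\times\mathbb R$ or of the hull of three large matrices. We also do not know whether exact membership is decidable.

## Appendix A. Omitted Proofs in Section 4

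### A.1 Proof of Lemma 1

For $g\in C^2[0,1]$, integration by parts gives
$$(1-\lambda)g(0)+\lambda g(1)-g(\lambda)=\int_0^1(\min\{\lambda,t\}-\lambda t)\,g''(t)\,dt.\tag{2}$$
Taking $g(t)=F(z(t))$ and summing over the nodes proves item 1.

For item 2, take a node $z\notin E$ with children $z',z''$. Let $z_-$ and $z_+$ be the nearest points of $E\cup\{z',z''\}$ on the two sides of $z$ along the segment. Split $z$ into $z_\pm$, and then split each of these into $z',z''$, copying subtrees and omitting trivial splits. Along one segment every continuous integrand is a second derivative, so (2) shows that $\mathcal I$ is unchanged. Now induct on the depth.

For item 3, polarization reduces the claim to $C=a\,db^2$ with $a,b$ affine. Let $a_i,b_i$ be their values along the walk, and write $[b]=\sum_i(b_{i+1}-b_i)^2$. Applying (2) to a cubic on each segment gives
$$\mathcal I(a\,db^2)=\mathbb E\sum_i\frac{2a_i+a_{i+1}}3\,(b_{i+1}-b_i)^2 .$$
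Mark the second tree by tildes. The two values differ by at most
$$\mathbb E\big(\max_i|a_i-\tilde a_i|\cdot[b]\big)+\sup|\tilde a|\,\big(\mathbb E[b-\tilde b]\cdot\mathbb E[b+\tilde b]\big)^{1/2}.$$
If $|b|\le M$, the expected future part of $[b]$ is at most $M^2$ at every node. Expanding the square then gives $\mathbb E([b]^2)\le10M^4$. By Doob's inequality and orthogonality of increments, both $\mathbb E\max_i|a_i-\tilde a_i|^2$ and $\mathbb E[b-\tilde b]$ are at most $\mathrm{poly}(B,d)\,\pi$. Cauchy–Schwarz finishes the proof. ∎

### A.2 Proof of Lemma 2

In normal coordinates on $\mathcal P_n$, the metric is given by the operator $\big(\sinh(\mathrm{ad}_x/2)/(\mathrm{ad}_x/2)\big)^2$, and $\|\mathrm{ad}_x\|\le2|x|$. It equals $\mathrm{Id}+O(|x|^2)$ and has derivative $O(|x|)$, with absolute constants. Geodesics in the ball of radius $\varrho$ therefore satisfy $|\ddot x|=O(\varrho|\dot x|^2)$. For a segment with endpoints $x',x''$ and $\Delta=x''-x'$, this gives
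$$x(t)=(1-t)x'+tx''+O(\varrho\,t(1-t)|\Delta|^2),\qquad\dot x(t)=\Delta+O(\varrho|\Delta|^2).\tag{3}$$

The whole tree lies in this ball. Write $\sum^*$ for the sum over internal nodes with weights $\Pr(\text{node})\lambda(1-\lambda)$. Strong convexity of the squared distance to the origin gives $\sum^*|\Delta|^2=O(\varrho^2)$, and the same holds in every subtree.

Let $z$ be the Euclidean tree with the same shape, weights and leaves, and put $e=x-z$. By (3),
$$e=(1-\lambda)e'+\lambda e''+r,\qquad|r|=O(\varrho\,\lambda(1-\lambda)|\Delta|^2).$$
Since $e$ vanishes at the leaves, $|e|=O(\varrho^3)$ at every node. This proves item 1. Applied to the totally geodesic factor $\{\tau=0\}$ of $\mathcal B_k$, it also proves the first formula of item 2.

Next,
$$\lambda(1-\lambda)|e''-e'|^2\le(1-\lambda)|e'|^2+\lambda|e''|^2-|e|^2+2|e||r|.$$
Telescoping gives $\sum^*|e''-e'|^2=O(\varrho^6)$.

Up to a constant factor, the metric on one hyperbolic plane is $d\alpha^2+d\beta^2+(\frac13+O(|x|^2))(\alpha\,d\beta-\beta\,d\alpha)^2$, where the coefficient is analytic in $|x|^2$. Its geodesic equation gives
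$$\ddot\alpha=\tfrac23(\alpha\dot\beta-\beta\dot\alpha)\dot\beta+O(|x|^3|\dot x|^2).$$
As $\ddot\tau=0$, we obtain $-\frac12\ddot f=\Omega(x)[\dot x]+O(\varrho^3|\Delta|^2)$.

By (3), $|x(t)-z(t)|=O(\varrho^3)$ and $|\dot x-\dot z|\le|e''-e'|+O(\varrho^2|\Delta|)$. Hence
$$-\tfrac12\ddot f=\Omega(z)[\dot z]+O\big(\varrho^3|\Delta|^2+\varrho^{-1}|e''-e'|^2\big).$$
Apply (2) to $f$ along each geodesic and sum over the tree. The errors total $O(\varrho^5)$. ∎

## Appendix B. Omitted Proofs in Section 5

### B.1 Proof of Lemma 3

Every language in PSPACE has a public-coin interactive proof with a polynomial-time verifier (Shamir, 1992). Every language in P has a public-coin interactive proof whose verifier uses polynomial time and logarithmic space, reading coins and messages once (Goldwasser et al., 2015). By padding, every language in EXPTIME has such a proof with a polynomial-space, exponential-time verifier. Its transitions are computable in polynomial time from the unpadded input. In both cases the error can be taken to be at most $1/3$.

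Let a state consist of the latest coin, the verifier's configuration and a step counter that enforces termination. Options record either the prover's next bit or a step of the verifier. Acceptance pays $-1$ and rejection pays $1$. The value is at most $-1/3$ on members of the language and at least $1/3$ otherwise. Finally, add an initial move that lets the player quit with payoff $0$. ∎

### B.2 Proof of Lemma 4

**Step 1: two registers and a selector.** Use coordinates $z=(s,x,\xi,y,\upsilon)$, with $x,y\in\mathbb R^D$ and the others scalar. Put
$$\hat x=x+\xi e_1,\quad\hat y=y+\upsilon e_1,\quad u_0=(y,\xi),\quad u_1=(x,\upsilon),$$
$$Q=s^2|du_0|^2+(1-s)^2|du_1|^2 .$$
The current state of the game is $\hat x$ when $s=0$ and $\hat y$ when $s=1$. Let $z_0=(0,x_0,0,0,0)$, $L=100H$ and $\mathcal D=\{|z|_\infty\le20LN\}$.

Let $\tilde V$ be the multilinear extension of $V$ from $\{\pm1\}^D$, and define
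$$\hat V(a)=\tilde V\big(a_1,\sin\tfrac{\pi a_2}2,\dots,\sin\tfrac{\pi a_D}2\big),\qquad F(z)=(1-s)\hat V(\hat x)+s\hat V(\hat y).$$
The function $\hat V$ is affine in its first argument and equals $V$ on states and options. On $\mathcal D$, the function $F$ and its first two derivatives are bounded by a number $B_1=\mathsf p$. We take $B_1\ge1$, depending only on $D,L,N$.

Define $\psi(z)$ by the first rule that applies.

1. If $s=0$ and $\hat x$ is terminal, or $s=1$ and $\hat y$ is terminal, it is that state's payoff.
2. If $s=0$ and $\hat x$ is a state, or $s=1$ and $\hat y$ is a state, it is $1$.
3. If $s<0$ and $\hat y$ is an option at $\hat x$, or $s>1$ and $\hat x$ is an option at $\hat y$, it is $1$.
4. Otherwise it is $B_1$.

Then $F\le\psi$ on $\mathcal D$. Only rule 3 needs comment. For $s<0$ we have $F=V(\hat x)+s(V(\hat y)-V(\hat x))\le V(\hat x)\le1$, and the case $s>1$ is symmetric.

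For a yes-game, build a tree from $z_0$ as follows. Suppose that $s=0$ and $\hat x$ is a nonterminal state. Let $e$ be the change of $y$ that makes $\hat y$ an optimal option.

- If $e\ne0$, split $z$ into $z+e$ and the leaf $z-Le$.
- Split along the $s$-axis into $s=1$ and a leaf with $s=-L$.
- If $\hat y_1=0$, split $\upsilon$ into $\upsilon\pm1$.

Proceed symmetrically from $s=1$, and stop at terminal states. The form $Q$ vanishes along every segment, and all labels have $|z|_\infty\le3L$. The side leaves have total probability at most $2H/L$ and have $\psi=1$. Thus
$$\mathbb E\psi\le-\tfrac13+\tfrac1{25}.\tag{4}$$

**Step 2: a certificate.** The Hessian of $\hat V(\hat x)$ has no $d\xi^2$ term, and that of $\hat V(\hat y)$ has no $d\upsilon^2$ term. So for some $B_2=\mathsf p$, on $\mathcal D$,
$$\tfrac12D^2F\ge-B_2\big(|ds||du_0|+|ds||du_1|+|s||du_0||dz|+|1-s||du_1||dz|\big).$$
For $\Lambda\ge1$ and $\vartheta=\Lambda^{-1/2}$, we have
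$$B_2|s||du_0||dz|\le\frac\Lambda2s^2|du_0|^2+\frac{B_2^2}{2\Lambda}|dz|^2,$$
$$B_2|ds||du_0|\le\frac{\Lambda s^2+\vartheta}2|du_0|^2+\frac{B_2^2\,ds^2}{2(\Lambda s^2+\vartheta)} .$$
The same bounds hold with $1-s$ and $u_1$. Define $\chi$ by $\chi(0)=\chi'(0)=0$ and $\chi''(s)=B_2^2/(\Lambda s^2+\vartheta)$. Then $|\chi'|\le2B_2^2\Lambda^{-1/4}$. The function
$$F_1=F+\chi(s)+\chi(1-s)+(\vartheta+B_2^2/\Lambda)|z|^2-\gamma/100$$
satisfies $\frac12D^2F_1+\Lambda Q\succeq0$ on $\mathcal D$. For a sufficiently large integer $\Lambda=\mathsf p$, it also satisfies $F-\gamma/100\le F_1\le F$ there.

**Step 3: making the running cost affine.** Each term of $Q$ has the form $a^2db^2$ with $a,b$ affine, and
$$a^2db^2+(b\,da)^2+2(a\,da+b\,db)^2=\tfrac12D^2\Big(a^2b^2+\frac{a^4+b^4}3\Big).$$
Summing gives $Q+\sum_l\omega_l^2=\frac12D^2W$. Here $W$ is an explicit quartic, and the $\omega_l$ are one-forms with integer affine coefficients.

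Add a coordinate $\nu_l$ for each $l$, and put $Z_0=(z_0,0)$. Define
$$C=\Lambda\sum_l(d\nu_l^2-2\omega_l\,d\nu_l)=\Lambda\Big(Q+\sum_l(d\nu_l-\omega_l)^2-\tfrac12D^2W\Big),$$
$$\Psi=\psi+\Lambda(W-W(z_0)),\qquad\Phi=F_1+\Lambda(W-W(z_0)).$$
The first expression for $C$ shows that it is an affine form. The second shows that $\frac12D^2\Phi+C\succeq0$ whenever $z\in\mathcal D$. Also $\Phi\le\Psi$, and for a no-game $\Phi(Z_0)\in[-\gamma/100,0]$. By Lemma 1, every tree rooted at $Z_0$ satisfies
$$\mathbb E\Psi+\mathcal I(C)=\mathbb E\psi+\Lambda\,\mathcal I(Q)+\Lambda\sum_l\mathcal I\big((d\nu_l-\omega_l)^2\big).\tag{5}$$

**Step 4: discretization.** Each split in Step 1 has a nonzero integer direction $e$ with $|e|_\infty\le2$, and its endpoints differ from the node by integer multiples of $e$. Replace it by a fair random walk with steps $\pm\delta e$, run until it hits an endpoint, where $1/\delta$ is a power of two. In a step from $z$, change $\nu_l$ by $\pm\omega_l(z)[\delta e]$. Stop the whole process after at most $M$ steps.

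Each step contributes $\delta^2|e|^2\ge\delta^2$ to the sum whose expectation is $\mathcal I(|dz|^2)\le\mathsf p$. The process is therefore truncated with probability at most $\mathsf p/(M\delta^2)$. Along one step, $d\nu_l-\omega_l=O(\delta^2|e|^2)$, so the last term of (5) is at most $\mathsf p\,\delta^2$. Choose $\delta=1/\mathsf p$ and then $M=\mathsf p$ so that, by (4), the quantity (5) is at most $-1/4$.

All labels lie in $\delta^2\mathbb Z^d$ and are bounded by $\mathsf p$. Encode each coordinate in binary with an offset, using a range inside $[-6L,6L]$ for the coordinates of $z$. Let $Z$ be the affine decoding map, and regard $\Psi$ as a function of the bits. The $z$-part of $Z([0,N]^{N_0})$ lies in $\mathcal D$, which gives item 2. Labelling the leaves by their encodings and the internal nodes by the corresponding averages gives item 1. ∎

### B.3 Proof of Lemma 5

**Step 1: peeling a face.** Let $p,q\in\mathbb R^N_{\ge0}$ and $\mu=p+q$. Consider the simplex $\sum_k\mu_k=N$, whose vertices are $E_k^1=(Ne_k,0)$ and $E_k^0=(0,Ne_k)$. We pull $Z$, $C$ and $\Phi$ back through the first $N_0$ entries of $p$. For $\sigma\in\{0,1\}^N$, the point $(\sigma,\mathbf1-\sigma)$ is the centroid of the face $\Delta_\sigma$ spanned by $E_1^{\sigma_1},\dots,E_N^{\sigma_N}$.

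The *peeling tree* starts at this centroid. Its $i$-th split takes the centroid of vertices $i,\dots,N$ to vertex $i$ and the centroid of vertices $i+1,\dots,N$. Put
$$\rho_k=(N-k)\mu_k-\sum_{l>k}\mu_l\qquad(k<N).$$
These are orthogonal affine coordinates on $\Delta_\sigma$. The $i$-th split changes only $\rho_i$, and along it $\mu_j=0$ for $j<i$.

Let $\varphi(\sigma)$ be $\mathcal I(C)$ for the peeling tree. It depends only on the first $N_0$ bits, and only the first $N_0$ splits contribute.

**Step 2: linear constraints.** A NAND circuit of size polynomial in $|\mathcal C|+\log(HN)$ computes $\Psi-\varphi$, rounded up to a multiple of $1/32$. Fix $N$ to be a sufficiently large polynomial in $|\mathcal C|+\log H$. Then $N$ bits suffice for its inputs, its gates, and one slack bit per gate.

The gate $g=\mathrm{NAND}(a,b)$ is expressed by $a+b+2g-\text{slack}=2$. We obtain an integer system $A\sigma=b$ such that every input extends to a Boolean solution. The output bits give an affine function $c$ with
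$$\Psi(\sigma)\le c(\sigma)+\varphi(\sigma)\le\Psi(\sigma)+\tfrac1{20}\qquad\text{for Boolean }\sigma\text{ with }A\sigma=b.\tag{6}$$
Let $\ell=(\ell_j)$ list the entries of $\mu-\mathbf1$ and of $Ap-b$.

The polytope $\mathcal R=\{p\in[0,1]^N:Ap=b,\ Z(p)=Z_0\}$ is nonempty and has dimension less than $N$. By linear programming, one can compute $g_1,\dots,g_r\in\mathcal R$, with $r\le N$, such that every point of $\mathcal R$ is an affine combination of them with coefficients in $[-2,2]$. This is a $2$-approximate barycentric spanner of $\{1\}\times\mathcal R$ (Awerbuch and Kleinberg, 2008). Let $\bar g$ be the average of the $g_i$.

**Step 3: the instance.** Add a scalar coordinate $w$ and a matrix of coordinates $U=(U_{jk})$. The terminal points $(p,q,w,U)$ are of two kinds.

- *Idle points* are $(g_i,\mathbf1-g_i,1,0)$. They have cost $0$.
- *Vertex points* are $(E_k^a,0,U)$ for $a\in\{0,1\}$, with cost $c(p)$. Column $k$ of $U$ equals $(1-a)\ell(E_k^a)$. Outside that column, exactly one entry is nonzero, and it equals $\pm B_3$.

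Here $B_3=\mathsf p$ bounds $N\|\ell\|_1$ on the simplex. The number of terminal points is polynomial in $N$. Put $z_*=(\bar g,\mathbf1-\bar g,1-\frac1{2N},0)$. The running cost is $C+\Lambda'\Gamma$, where $\Lambda'$ is chosen below and
$$\Gamma=\sum_{j,k}\big(p_k\,dU_{jk}^2+q_k(d\ell_j-dU_{jk})^2\big)+w|d\ell|^2+\sum_{j<k}\mu_j\,d\rho_k^2 .$$
Every term of $\Gamma$ is nonnegative on the convex hull of the terminal points.

**Step 4: yes-games.** Extend the leaves of the tree in Lemma 4 to solutions of $A\sigma=b$, relabel the internal nodes by averaging, and set $q=\mathbf1-p$, $w=0$ and $U=0$. The root has $p=\sum_ia_ig_i\in\mathcal R$, with $\sum_i a_i=1$ and $|a_i|\le2$.

Thus $z_*$ is the convex combination of this root, with weight $1/(2N)$, and the idle points, with weights $1/r-a_i/(2N)\ge0$. Realize this combination by splits. They have no running cost, because $Z$, $\ell$ and $U$ stay constant.

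Below each leaf $\sigma$, attach the peeling tree with $U_{jk}=(1-\sigma_k)\ell_j$. At its vertex $k$, split the entries of $U$ outside column $k$ into vertex points. This is possible by the choice of $B_3$.

The form $\Gamma$ vanishes on every segment.

- Before peeling, $\ell$, $U$ and $\rho$ are constant.
- During peeling, for each $k$ either $q_k=dU_{jk}=0$ or $p_k=d\ell_j-dU_{jk}=0$. Also $w=0$, and the last sum vanishes by Step 1.
- In the final splits, only columns $l$ with $p_l=q_l=0$ move.

By (6), the total cost is at most $\frac1{2N}(-\frac14+\frac1{20})=-\gamma$.

**Step 5: no-games.** For a tree, put $J=\mathbb E\,c_{\rm leaf}+\mathcal I(C)$. Then $|J|\le B_4$ for some $B_4=\mathsf p$. Let $\eta\in(0,1)$ be a parameter and set $\Lambda'=B_4\eta^{-3}$. Consider a tree rooted within $\eta$ of $z_*$. If $\mathcal I(\Gamma)>\eta^3$, its cost is nonnegative. So assume $\mathcal I(\Gamma)\le\eta^3$.

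Cut the tree at
$$E=\{w\le\eta\ \text{ and }\ \min(p_k,q_k)\le\eta\text{ for all }k\}.$$
Let $z$ be the random stopping node. Let $J_z$ and $\mathcal I_z$ refer to its subtree. The node either lies in $E$ or is an idle leaf. Outside $E$ we have $\Gamma\succeq\frac\eta2|d\ell|^2$. Since $\ell(z_*)=0$, Lemma 1 gives
$$\mathbb E|\ell(z)|^2\le\mathsf p\,\eta^2 .\tag{7}$$
Applying the certificate $\Phi$ above the cut gives
$$J\ge-\gamma/100-\mathsf p\,\eta+\mathbb E\big(J_z-\Phi(z)\big).\tag{8}$$
At an idle leaf, $J_z-\Phi(z)=-\Phi(Z_0)\ge0$. We claim that for $z\in E$,
$$J_z-\Phi(z)\ge-\mathsf p\big(|\ell(z)|+\eta^{1/4}+\eta^{-1/4}\mathcal I_z(\Gamma)\big).\tag{9}$$
Together, (7)–(9) give $J\ge-\gamma/100-\mathsf p\,\eta^{1/4}$. This is at least $-\gamma/10$ for a suitable $\eta=1/\mathsf p$, which proves the lemma.

**Step 6: proof of (9).** Put $\sigma_k=1$ if $q_k\le\eta$ at $z$, and $\sigma_k=0$ otherwise. Then $|p-\sigma|\le\mathsf p(|\ell(z)|+\eta)$, and
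$$\Phi(z)\le c(\sigma)+\varphi(\sigma)+\mathsf p(|\ell(z)|+\eta).\tag{10}$$
If $A\sigma=b$, this follows from (6) and Lemma 4. Otherwise $|A\sigma-b|\ge1$, so $|\ell(z)|+\eta\ge1/\mathsf p$, and (10) holds because the other terms are bounded by $\mathsf p$.

The walk from $z$ ends at an idle point, or at a vertex outside $\Delta_\sigma$, with probability at most $2\eta$. Redirect these leaves to a vertex point over $E_1^{\sigma_1}$. The new subtree lies over $\Delta_\sigma$, and its root $\tilde\mu$ satisfies $|\tilde\mu-\mathbf1|\le|\ell(z)|+\mathsf p\,\eta$. By Lemma 1, the redirection changes $J_z$ and each $\mathcal I_z(\mu_j\,d\rho_k^2)$ by at most $\mathsf p\sqrt\eta$.

On $\Delta_\sigma$, write $C=\sum_{j,k}C_{jk}(\rho)\,d\rho_j\,d\rho_k$, and define the cubic
$$\Theta=\sum_k\rho_k^2\,C_{kk}(\rho_1,\dots,\rho_k/3,\dots,\rho_{N-1}).$$
The form $C-\frac12D^2\Theta$ has no diagonal terms. Moreover, $\rho_j$ is an affine function of $\mu_1,\dots,\mu_j$ on the simplex. Hence
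$$\big|C-\tfrac12D^2\Theta\big|\le\mathsf p\sum_{j<k}|d\mu_j\,d\rho_k| .\tag{11}$$

The root of a tree ending at the vertices of $\Delta_\sigma$ determines the law of its final vertex. So $\mathbb E\,c_{\rm leaf}+\mathcal I(\frac12D^2\Theta)$ is a $\mathsf p$-Lipschitz function of the root alone. At $\mu=\mathbf1$ it equals $c(\sigma)+\varphi(\sigma)$, because the peeling tree moves one $\rho$-coordinate at a time.

To bound the right side of (11), take $\kappa=\eta^{1/4}$ and use
$$2|d\mu_j\,d\rho_k|\le\kappa\frac{d\mu_j^2}{\mu_j+\kappa^2}+\frac{\mu_j+\kappa^2}\kappa\,d\rho_k^2 .$$
The form $d\mu_j^2/(\mu_j+\kappa^2)$ is the Hessian of $(\mu_j+\kappa^2)\log(\mu_j+\kappa^2)$, which is bounded by $\mathsf p$ uniformly in $\kappa$. Lemma 1 therefore gives
$$\mathcal I(|d\mu_j\,d\rho_k|)\le\mathsf p\,\kappa+\kappa^{-1}\mathcal I(\mu_j\,d\rho_k^2)$$
on the new subtree. Collecting the estimates,
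$$J_z\ge c(\sigma)+\varphi(\sigma)-\mathsf p\big(|\ell(z)|+\eta^{1/4}+\eta^{-1/4}\mathcal I_z(\Gamma)\big).$$
With (10), this proves (9). ∎

### B.4 Proof of Lemma 6

By polarization, write the running cost of Lemma 5 as $\sum_ja_j\,db_j^2$ with $a_j,b_j$ affine. We have the identity
$$a\,db^2=\tfrac23(a\,db-b\,da)\,db+\tfrac12D^2(ab^2/3).$$
Put $(\alpha_j,\beta_j)=(\frac23a_j,b_j)$ and $\Theta=\frac13\sum_ja_jb_j^2$. Replace the running cost by $\Omega$, and add $\Theta(v)-\Theta(z_*)$ to the cost of each terminal point $v$. By Lemma 1, the cost of a tree changes by $\Theta(\mathrm{root})-\Theta(z_*)$.

Next, append a pair $(\alpha,\beta)=(-\Lambda'',z_i)$ for each coordinate $z_i$, and add $\Lambda''|v-z_*|^2$ to the terminal costs. This adds exactly $\Lambda''|\mathrm{root}-z_*|^2$ to the cost of a tree. Trees rooted at $z_*$ keep their cost.

For a no-game, every tree now costs at least $-\gamma/5$ if $\Lambda''=\mathsf p$ is large enough. For roots within $\min\{\eta,\gamma/(10\operatorname{Lip}\Theta)\}$ of $z_*$, this follows from Lemma 5. For other roots the penalty dominates.

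Push the instance and $z_*$ forward by the affine map $z\mapsto(\alpha,\beta)$. Every tree in the image lifts to a tree of the same cost, so both bounds are preserved.

Finally, add the terminal points in item 1. Suppose a tree uses them with probability $\pi$. Redirect those leaves to an old terminal point and apply Lemma 1. For a no-game, the original tree costs at least
$$-\gamma/5+(B-\mathsf p)\pi-\mathsf p\sqrt\pi .$$
This is at least $-\gamma/4$ for a sufficiently large $B=\mathsf p$. ∎

### B.5 Proof of Theorem 1

Let $h>0$ be chosen last. For each terminal point $v_i$ of Lemma 6, take the matrix in $\mathcal B_k$ with
$$x=hv_i,\qquad f=h^3(c_i-B).$$
The terminal point $0$ with cost $B$ gives $I$, and all the matrices lie within $\mathsf p\,h$ of $I$.

Round the other matrices to rational points of $\mathcal B_k$ within distance $h^6$. In each $2\times2$ block, round the first row and solve for determinant one. Neighbourhoods of convex sets are convex, so the hull moves by at most $h^6$ in Hausdorff distance. The estimates below absorb this error.

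Use the rescaled coordinates $\bar x=h^{-3}(x-hz_*)$ and $\bar f=h^{-3}f+B$. Since $\Omega$ is homogeneous of degree three, Lemma 2 shows that the root of a geodesic tree has $\bar f$ within $\mathsf p\,h^2$ of the cost of the corresponding Euclidean tree. For small $h=1/\mathsf p$, Lemma 6 gives the following.

- For a no-game, $\bar f\ge-0.3\gamma$ on $\mathcal K$.
- For a yes-game, $\mathcal K$ contains a point $R$ with $|\bar x|\le B_5$ and $-B_5\le\bar f\le-0.9\gamma$, where $B_5=\mathsf p$ does not depend on $h$.

Now $f/(3k)=\operatorname{tr}(G\log X)$ for a rational diagonal $G$ with $\|G\|_F\le1$. The threshold $\bar f=-\gamma/2$ thus gives the reduction to LOO, with $\epsilon=h^3/\mathsf p$.

For MEM, let $Y$ have coordinates $(\bar x,\bar f)=(0,-\gamma/2)$. For a no-game, $d(Y,\mathcal K)\ge h^3/\mathsf p$, because $\log$ is $1$-Lipschitz.

For a yes-game, move a fraction $B_6h^2$ along the geodesics from the matrix of $z_*$ to those of $z_*\pm e_l$, all with cost $B$. By (3), this gives points of $\mathcal K$ with rescaled coordinates $(\pm B_6e_l,B)+O(\mathsf p\,B_6h^2)$. Fix $B_6=\mathsf p$ large, independently of $h$. Then the Euclidean pyramid with base vertices $(\pm B_6e_l,B)$ and apex $R$ contains the ball of radius $\gamma/10$ about $Y$. Indeed, at those heights its section is a copy of the base, scaled by at least $0.3\gamma/(B+B_5)$ and shifted by at most $B_5$.

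We claim that $\mathcal K$ contains the rescaled ball of radius $\gamma/20$ about $Y$. Suppose a point $Y'$ of this ball is outside $\mathcal K$. By separation, some linear functional, of unit norm in rescaled coordinates, is nonpositive on $\mathrm{Exp}_{Y'}^{-1}\mathcal K$. The points $X\in\mathcal K$ just constructed, including $R$, lie within $\mathsf p\,h^3$ of $Y'$. By (3), $\mathrm{Exp}_{Y'}^{-1}X=X-Y'+O(\mathsf p\,h^3)$ in rescaled coordinates. By the pyramid inclusion, the functional is at least $\gamma/20-\mathsf p\,h^2$ on one of these vectors. This is a contradiction for small $h$.

The same argument with apex $(0,B+1)$ gives a ball of radius $h^3/\mathsf p$ inside $\mathcal K$, centred at $P=(0,B+\frac12)$, for both kinds of game. Round $Y$ and $P$ as above, and take $\epsilon=h^3/\mathsf p$ below all the radii and gaps found. Shrinking $h$ puts the instance in any prescribed ball about $I$.

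The reduction takes time polynomial in $|\mathcal C|+\log H$, and $1/\epsilon$ is polynomial in $|\mathcal C|H$. Lemma 3 gives both hardness claims. ∎

## Appendix C. Omitted Proofs in Section 6

### C.1 Proof of Theorem 2

It suffices to treat the root $Y_0$ of a geodesic tree with leaves in $S_0$. Fix a small $\delta>0$. Cut the tree at the complement of the open $\delta$-ball about its root. Cut each resulting subtree in the same way, for $M$ rounds in all. The stopping nodes form a random sequence $Y_0,\dots,Y_M$, which we keep constant after it reaches a leaf. We have $d(Y_i,Y_{i+1})\le\delta$, with equality unless $Y_{i+1}$ is a leaf.

By Hessian comparison, $2d(\cdot,I)^2-d(\cdot,X)^2$ is gsc-convex on $\mathbb B_X(\delta)$. Hence
$$\sum_i\mathbb E\,d(Y_i,Y_{i+1})^2\le2\,\mathbb E\,d(Y_M,I)^2\le2 .$$
The expected number of non-leaf terms in the sequence is therefore at most $1+2\delta^{-2}$. Also, $Y_M$ fails to be a leaf with probability at most $2/(M\delta^2)$.

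Condition on a non-leaf node $Y_i$. Draw $2^a\ge\delta^{-4}$ independent copies of $Y_{i+1}$, with $a=O(\log(1/\delta))$. Let $X$ be the root of the balanced midpoint tree on them. Work in normal coordinates at $Y_i$. Lemma 2 shows that the mean of $Y_{i+1}$ is $O(\delta^3)$, and that $X$ is within $O(\delta^3)$ of the sample mean. The sampling error has expectation at most $\delta2^{-a/2}$. Thus $\mathbb E\,d(Y_i,X)=O(\delta^3)$.

By (1), $d(X,S_{j+a})$ is at most the average distance of the samples to $S_j$. Therefore
$$d(Y_i,S_{j+a})\le O(\delta^3)+\mathbb E\big[d(Y_{i+1},S_j)\mid Y_i\big].$$
At a leaf the left side is zero and no error is incurred. Iterating,
$$d(Y_0,S_{Ma})\le O(\delta^3)(1+2\delta^{-2})+\frac4{M\delta^2}.$$
Take $M=\lceil\delta^{-3}\rceil$, and let $\delta$ be a small constant multiple of $\epsilon$. ∎

### C.2 Proof of Theorem 3

Hardness is Theorem 1. For the upper bounds, choose $j$ by Theorem 2 with accuracy $\epsilon/10$. Then $D_j=d(\cdot,S_j)$ approximates $d(\cdot,\mathcal K)$ to within $\epsilon/10$. By (1),
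$$D_{i+1}(X)=\min_{X',X''\in\mathbb B_I(1)}\Big(d(X,X'\#X'')+\tfrac12D_i(X')+\tfrac12D_i(X'')\Big).$$

Restrict the minimum to a rational grid of mesh $\delta$, and evaluate distances and midpoints to accuracy $\delta$. These are polynomial-time operations on well-conditioned matrices. Each $D_i$ is $1$-Lipschitz, so the total error is $O(j\delta)$. Take $\delta$ to be a small constant multiple of $\epsilon/j$. The grid then has $(n/\epsilon)^{O(n^2)}$ points.

Depth-first evaluation uses space polynomial in the input length and $1/\epsilon$. Tabulating the values level by level takes time exponential in a polynomial of the input length and $\log(1/\epsilon)$. This solves MEM.

For LOO, the objective is $1$-Lipschitz. Its minimum on $\mathcal K$ is thus the minimum of $\operatorname{tr}(G\log X)+d(X,\mathcal K)$ on $\mathbb B_I(1)$, which we approximate by a search over the grid.

For fixed $\epsilon$, the set $S_j$ has at most $m^{2^j}$ points. It can be listed to the required accuracy in polynomial time. ∎

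### C.3 Proofs of Corollary 1, Theorem 4 and Corollary 2

**Corollary 1.** On an instance of Theorem 1, one call to any of the four oracles with accuracy $\epsilon/4$ decides the answer. For membership and separation, this uses $\mathbb B_Y(\epsilon)\subseteq\mathcal K$ in yes-instances. The first claim follows because P $\ne$ EXPTIME by the time hierarchy theorem. The second follows from PSPACE-hardness. ∎

**Theorem 4.** Run the learner on a unary instance of MEM from Theorem 1, with inner ball $\mathbb B_P(\epsilon)$. Choose a polynomially large $T$ such that $T^{-c}\le\epsilon/2$ and the expected average regret is at most $\epsilon^2/100$.

If $Y\in\mathcal K$, the best fixed point has loss zero. By Markov's inequality, the learner's average loss is then at most $\epsilon^2/20$ with probability at least $4/5$. If $d(Y,\mathcal K)\ge\epsilon$, every loss is at least $\epsilon^2/8$. Computing the average loss therefore decides a PSPACE-hard problem in randomized polynomial time. ∎

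**Corollary 2.** Prescribe the value $0$ at each $X_i$ and the value $\epsilon$ at $Y$. If $Y\in\mathcal K$, every continuous gsc-convex function vanishing at the $X_i$ is nonpositive at $Y$, so no extension exists. If $d(Y,\mathcal K)\ge\epsilon$, then $\epsilon\,d(\cdot,\mathcal K)/d(Y,\mathcal K)$ is an extension. Since EXPTIME is closed under complement, Theorem 1 gives the claim. ∎
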